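# Hotel Network Revenue Management Is PSPACE-Hard to Approximate, Even with Two Rooms

Claude

*Autonomous unpublished manuscript*

Hotel networks are among the most structured instances of network revenue management: rooms are identical, each product is a run of consecutive nights, and the problem with known requests is a network flow problem. With one room, a product-based value function approximation is exact. We show that this tractability ends at the second room. We use the standard independent demand model, with known time-varying arrival probabilities and no limit on the length of stay. There is a small absolute constant $\varepsilon>0$ such that, for every fixed number $c\ge2$ of rooms, estimating the optimal expected revenue within a factor $1\pm\varepsilon$ is PSPACE-hard. This holds even if nightly rates differ by at most a constant factor. Consequently, unless PSPACE equals the polynomial hierarchy, approximate linear programs with polynomially many efficiently computable basis functions have a constant worst-case gap on these networks, even when the basis is tailored to the instance. Under the Exponential Time Hypothesis, no polynomial-time algorithm attains this accuracy even with on the order of $\log L/\log\log L$ rooms, where $L$ is the longest stay. This capacity range is tight up to the $\log\log L$ factor, because a standard fluid policy is near-optimal once $c$ is a large multiple of $\log L$.

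*Key words*: Approximate Dynamic Programming, Computational Complexity, Hotels, Yield Management

## 1. Introduction

In network revenue management (NRM), a seller accepts or rejects randomly arriving requests for products that draw on shared resources. In a hotel network, the resources are nights and the products are stays of consecutive nights (Bitran and Mondschein 1995). The optimal policy solves a dynamic program whose state space is exponential in the number of nights.

A leading response to this difficulty is the approximate linear program (ALP), which restricts the value function to the span of a few basis functions. Affine approximations (Adelman 2007) were followed by separable piecewise linear ones (Topaloglu 2009, Vossen and Zhang 2015). Zhang et al. (2022) go further with a *product-based* approximation that records which products can still be sold. Their policy gains the most over resource-based bid prices on hotel instances, but they find the ALP for their nonseparable approximation too difficult to solve.

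This work invites a basic question: can a richer tractable approximation close the gap on hotel networks? There are reasons to expect so. If the requests are known in advance, the problem is solvable in polynomial time (Arkin and Silverberg 1987). With one room, the stochastic problem is also solvable in polynomial time (Hu and Wu 2025), and the product-based approximation is exact. With very many rooms, the fluid approximation is accurate.

We show that the answer is no, under standard complexity assumptions. Our results are worst-case statements for time-varying arrival probabilities and unrestricted lengths of stay.

* For every fixed $c\ge2$, it is PSPACE-hard to estimate the optimal revenue of a $c$-room hotel within a factor $1\pm\varepsilon$. The constant $\varepsilon$ is very small, but it does not depend on $c$ (Theorem 1).
* Under the Exponential Time Hypothesis (ETH), this accuracy requires time nearly exponential in the number of nights, already for two rooms. It also cannot be attained in polynomial time with $\Omega(\log L/\log\log L)$ rooms (Theorem 2). A large multiple of $\log L$ rooms does suffice, so we locate the capacity at which the problem becomes easy up to a $\log\log L$ factor.
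* Unless PSPACE equals the polynomial hierarchy, near-optimal ALP solutions and policies of polynomial size do not always *exist* (Corollary 1). The obstacle is therefore more than the difficulty of finding good basis functions or separating constraints.

We are not aware of an earlier hardness result for this model, even for exact optimization. The closest results rely on heterogeneous resources. Papadimitriou et al. (2024) prove that the optimal online policy for stochastic bipartite matching is PSPACE-hard to approximate. We follow them in starting from the stochastic satisfiability problem of Condon et al. (1997) and in testing one random clause after the variables have been set. Hu and Wu (2025) prove NP-hardness of approximation for consecutive stays when rewards depend on the room, a setting in which the deterministic problem is already hard. Both reductions write the formula into the compatibility between requests and many distinct resources. With two identical rooms there is no such structure to use.

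Other work gives performance guarantees. Ma et al. (2020) obtain a $1/(1+L)$ fraction of the optimal revenue on any network. Rusmevichientong et al. (2023), Hu and Wu (2025) and Zhang et al. (2026) treat consecutive stays when a specific room is assigned at booking. Im and Wang (2011) and Chawla et al. (2019) use stays of nested lengths to show that online policies can fall far short of the *hindsight* optimum. Those lower bounds do not limit how well the optimal online policy can be approximated.

Our proof has two main ingredients. The first uses the option value of waiting to make two long stays overlap on a single night selected at random. Applying this device twice lets a bounded number of sales compare two arbitrary nights, although the nights lie on a line. The second shows that the resulting instance stays hard when capacity can be bought at linear prices. Copies can then be nested at different scales, in the spirit of the constructions just cited, without gaining from pooled rooms.

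Section 2 gives the model and the tractable cases. Section 3 presents the construction and the hardness theorems. Section 4 derives the consequences for ALPs and policies, and Section 5 concludes. The proofs are in Appendix EC.1.

## 2. Preliminaries: The ALP Approach on Hotel Networks

There are $I$ nights, each with $c$ rooms, and $\mathbf c=(c,\dots,c)$. Product $j$ has price $f_j$ and uses one room on each night of an interval $\mathbf a^j$, which we identify with its incidence vector. Its *nightly rate* is $f_j/|\mathbf a^j|$, and $L=\max_j|\mathbf a^j|$. As usual in NRM, rooms are pooled: a stay can be sold whenever each of its nights has a room left.

In each period $t=1,\dots,T$, at most one request arrives, independently of other periods. It is for product $j$ with known probability $\lambda_{t,j}$. With remaining capacity $\mathbf x$, the value function satisfies $v_{T+1}=0$ and

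$$
v_t(\mathbf x)=v_{t+1}(\mathbf x)+\sum_{j:\,\mathbf a^j\le\mathbf x}\lambda_{t,j}\big[f_j+v_{t+1}(\mathbf x-\mathbf a^j)-v_{t+1}(\mathbf x)\big]^+. \tag{1}
$$

An *$\varepsilon$-estimate* is a number between $(1-\varepsilon)v_1(\mathbf c)$ and $(1+\varepsilon)v_1(\mathbf c)$.

Let (LP) be the problem of minimizing $\tilde v_1(\mathbf c)$ over functions $\tilde v$ with $\tilde v_{T+1}=0$ that satisfy (1) with "$\ge$" in place of "$=$". Every feasible solution is an upper bound on $v$. An ALP restricts $\tilde v$ to the span of given basis functions. The nonseparable product-based approximation of Zhang et al. (2022, equation (17)) is

$$
\tilde v_t(\mathbf x)=\theta_t+\sum_j\mathbb 1(\mathbf x\ge\mathbf a^j)\sum_{i\in\mathbf a^j}\sum_{k=1}^{x_i}W_{t,i,j,k}. \tag{2}
$$

The following proposition records the two tractable extremes, neither of which is new. Part (a) restates the decomposition of Hu and Wu (2025) in terms of (2), and part (b) is the standard randomized rounding argument.

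**Proposition 1.** *(a) If $c=1$, then $v_1(\mathbf c)$ can be computed in polynomial time. If in addition every interval is a product, then $v$ has the form (2).*

*(b) If $0<\varepsilon<1$ and $c\ge8\varepsilon^{-2}\ln(2L/\varepsilon)$, then a polynomial-time policy earns at least $(1-\varepsilon)v_1(\mathbf c)$.*

Our reductions start from a *stochastic formula* $\varphi$. It has $M$ clauses of three literals each, with repetitions allowed, over variables $\xi_1,\dots,\xi_n$ that all occur. The variables are set in order. Each is either *controlled*, and set by a player who sees the earlier values, or *random*, and set by a fair coin. Let $\omega(\varphi)\in[1/2,1]$ be the largest expected fraction of satisfied clauses. We use two published results.

* **Fact 1** (Condon et al. 1997; see also Papadimitriou et al. 2024). For some constant $\gamma_1>0$, computing $\omega(\varphi)$ within additive error $\gamma_1$ is PSPACE-hard.
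* **Fact 2** (Dinur 2007). For some constant $\gamma_2>0$, a 3SAT instance with $N$ clauses can be mapped in polynomial time to a formula with $N(\log N)^{O(1)}$ clauses and only controlled variables, such that $\omega=1$ if the instance is satisfiable and $\omega\le1-\gamma_2$ otherwise.

By Impagliazzo et al. (2001), ETH implies that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$.

The next example shows how an optimal policy can be made to inspect one night.

**Example 1.** Nights $0$ and $m+1$ have one room left, and each night $s=1,\dots,m$ has $x_s\in\{1,2\}$ rooms left. In round $s=1,\dots,m$, a request for $[s,m+1]$ at price 4 arrives with probability $1/(2m-s+1)$. It is followed by a sure request for $[0,s]$ at price 1. After the last round comes a sure request for $[0,m+1]$ at price 3.

It is optimal to reject the cheap requests while waiting, because they would block the final one, and to accept the first request at price 4. That request comes in round $s$ with probability $1/(2m)$. All the cheap requests that remain then contain night $s$, so one can be added exactly when $x_s=2$. The optimal revenue is $3.5+|\{s:x_s=2\}|/(2m)$.

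Here the order of the nights matches the order of time. To compare two arbitrary nights, we must transfer the random index $s$ to a second sequence of rounds that runs in a different order.

## 3. Hardness of Approximation for Hotel Networks

Section 3.1 builds a hotel with one or two rooms per night whose optimal revenue is an affine function of $\omega(\varphi)$. Section 3.2 extends the construction to any number of rooms. Section 3.3 states the resulting theorems.

### 3.1. A Hotel That Evaluates a Formula

Number the literals $\ell=1,\dots,2n$, with $2u-1$ standing for $\xi_u$ and $2u$ for its negation. Number the $m=3M$ literal occurrences $s=1,\dots,m$, clause by clause, and let $\ell(s)$ be the literal in occurrence $s$.

**Nights.** From left to right, the calendar is
$$g_1,\;Y_1,\;g_2,\;Y_2,\;g_3,\;Y_3,\;g_4,\;Y_4,\;g_5.$$
Each *gate* $g_k$ is a single night. The four zones are as follows.

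* $Y_1$ has a block of three nights for each variable, in order. The outer nights of block $u$ are $\alpha_{2u-1}$ and $\alpha_{2u}$. Its middle night is an *anchor*.
* $Y_2$ consists of nights $\beta_1,\dots,\beta_{2n}$.
* $Y_3$ consists of nights $\gamma_1',\dots,\gamma_m'$.
* $Y_4$ has a block of six nights for each clause, in order. The first, third and fifth nights of a block are the nights $\delta_s$ of its three occurrences. The other three nights, $\delta_s+1$, are anchors.

The *base capacity* $\mathbf b$ is 1 on $g_1,g_2,g_4,g_5$ and 2 on every other night.

Each night $i$ in a zone has a *degree* $d_i$. On the block of variable $u$ and on $\beta_{2u-1},\beta_{2u}$, it is the number of occurrences of that variable. On $Y_3$ and $Y_4$, it is 1. The degrees of the anchors sum to $2m$.

**Stage 0.** This stage offers short stays, called *tokens*. Each token contains exactly one anchor $i$ and has price $18d_i/m$.

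The variables are treated first, in order. The two tokens of a variable cover nights $\{1,2\}$ and $\{2,3\}$ of its block. For a controlled variable, both are requested with probability one, in consecutive periods. For a random variable, there is one period, in which each is requested with probability $1/2$. Then, for each clause block, five tokens are requested with probability one. They cover its nights $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{4,5\}$ and $\{6\}$.

The intended behavior is to sell disjoint tokens that cover every anchor. This leaves one night $\alpha_\ell$ unused in each variable block, marking the true literal. It also leaves one night $\delta_s$ unused in each clause block, and the seller can choose any of the three.

**Stages 1 and 2.** Table 1 lists the remaining products, and Figure 1 shows their positions. Each has a period of its own.

* In Stage 1, for $s=m,m-1,\dots,1$, there is a period for $C_s$ and then one for $E_s$. The periods for $Z_1$ and $Z_2$ follow, in that order.
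* In Stage 2, for $\ell=1,\dots,2n$, there are periods for all $D_s$ with $\ell(s)=\ell$, then for $B_\ell$, and then for $A_\ell$. The periods for $Z_3$ and $Z_4$ follow, in that order.

| Product | Nights | Price | Probability |
|---|---|---|---|
| $A_\ell$ | $[g_1,\alpha_\ell]$ | 1 | 1 |
| $B_\ell$ | $[\alpha_\ell,\beta_\ell-1]$ | 1 | 1 |
| $C_s$ | $[\beta_{\ell(s)},\gamma'_s]$ | 480 | $1/(m+s)$ |
| $D_s$ | $[\gamma'_s+1,\delta_s]$ | 4 | $1/2$ |
| $E_s$ | $[\delta_s,g_5]$ | 20 | 1 |
| $Z_1$ | $[g_3,g_5]$ | 240 | 1 |
| $Z_2$ | $[g_1,g_4-1]$ | 1920 | $1/2$ |
| $Z_3$ | $[g_1,g_4]$ | 11 | 1 |
| $Z_4$ | $[g_2+1,g_4-1]$ | 7 | 1 |

Table 1: Products of Stages 1 and 2.

```
g1   Y1     g2   Y2     g3   Y3     g4   Y4     g5
[--A--]           [----C-----]            [--E---]
      [----B-----]            [-----D-----]
                        [-----------Z1-----------]
[----------------Z2----------------]
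[-----------------Z3-----------------]
              [---------Z4---------]
```

Figure 1: The Stays for an Occurrence $s$ and Its Literal $\ell$. Stays $A_\ell$ and $B_\ell$ Share Night $\alpha_\ell$, and Stays $D_s$ and $E_s$ Share Night $\delta_s$.

The first $C$-request is $C_s$ with probability $1/(2m)$ for each $s$. With probability $1/2$ there is none.

The construction works as follows. The option of selling $Z_1$ makes the seller wait for some $C_s$ before selling $E_s$, as in Example 1. The prospect of $Z_2$, and later of $Z_4$, keeps the second room over $C_s$ reserved. Only $D_s$ then fits between $C_s$ and $E_s$, and it fits only if night $\delta_s$ is unused. The period of $D_s$ is positioned according to the literal $\ell(s)$, which transfers the random index to the order of the literals. Finally, the option of selling $Z_3$ makes the seller wait for $D_s$. By then, an $A$-product and a $B$-product can both be sold only if night $\alpha_{\ell(s)}$ is unused.

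Let $F(\mathbf x)$ be the optimal expected revenue from Stages 1 and 2 with remaining capacity $\mathbf x$. Call $\mathbf x$ *open* if every night has a room left.

**Lemma 1.** *Suppose $\mathbf x$ equals $\mathbf b$ on the gates and is at least 2 on $Y_2$ and $Y_3$. If $\mathbf x$ is not open, then $F(\mathbf x)\le1244$. If $\mathbf x$ is open, then*
$$F(\mathbf x)=1322.25+\frac1{2m}\sum_{s=1}^m h_s(\mathbf x),$$
*where $h_s(\mathbf x)\le37$ for all $s$. Moreover, whenever $x_{\beta_{\ell(s)}}=x_{\gamma'_s}=2$ and $x_{\delta_s+1}=1$,*
$$h_s(\mathbf x)=25.5+\tfrac14\,\mathbb 1(x_{\delta_s}\ge2)\,\big[5+\mathbb 1(x_{\alpha_{\ell(s)}}\ge2)\big]. \tag{3}$$

The product of the two indicators in (3) rewards a clause for selecting a true literal.

Let $\psi(\mathbf x)$ be the optimal expected revenue of all three stages with initial capacity $\mathbf x$. Assign each night a *rent*: $p_i=14000$ on the gates and $p_i=36d_i/m$ elsewhere. The degrees of all zone nights sum to $8m$, so $\sum_ip_i=70288$ and $\mathbf p\cdot\mathbf b=84576$ for every formula. Each product contains a gate or is a token, so
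$$f_j\le\tfrac12\,\mathbf p\cdot\mathbf a^j\qquad\text{for all } j. \tag{4}$$

**Proposition 2.** *We have*
$$\psi(\mathbf b)=1371+\frac{5+\omega(\varphi)}{24}.$$
*Furthermore, $\psi(\mathbf x)\le\psi(\mathbf b)+\mathbf p\cdot(\mathbf x-\mathbf b)$ for all $\mathbf x\ge\mathbf b$.*

The first statement already gives hardness for capacities in $\{1,2\}$. The second says that extra rooms are never worth their rent, wherever they are placed. We need it for larger hotels.

### 3.2. From Two Rooms to Any Number of Rooms

Filling $c-2$ rooms with expensive bookings would shrink the relative gap as $c$ grows. Instead, we place $\lfloor c/2\rfloor$ copies of the construction above one another, at different scales. Since rooms are pooled, we must ensure that the copies cannot gain by trading capacity.

Fix $\eta\in(0,1)$ with $1/\eta$ an integer, and set
$$H=\eta^{-4}\,\mathbf p\cdot\mathbf b,\qquad P=9H,\qquad \Delta=4\eta H-\mathbf p\cdot\mathbf b+\psi(\mathbf b).$$
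Note that $0\le\Delta\le P$. The *extended instance* has four additional periods before Stage 0. They offer the stays $[g_1,g_5]$, $Y_1$, $[g_2+1,g_4-1]$ and $Y_4$, each with price $H$ and probability $\eta$. The incidence vectors of these four stays sum to $\mathbf b$.

**Lemma 2.** *(a) With capacity $\mathbf b$, some policy for the extended instance earns at least $\mathbf p\cdot\mathbf b+\Delta-5488\eta$.*

*(b) Fix an integer vector $\mathbf x\ge\mathbf 0$, and run any policy on the extended instance with unlimited capacity. Let $R$ be its revenue, $y_i$ the number of rooms it sells on night $i$, and $e=\max_i(y_i-x_i)^+$. Then*
$$\mathbb E[R-Pe]\le\mathbf p\cdot\mathbf x+\Delta.$$

Add to the left of the calendar a night $0$ that no product uses, with $b_0=0$ and $p_0=P-70288$. The rents now sum to $P$. Given $c$, define instances $\mathcal H_r$ recursively. The instance $\mathcal H_0$ has one night and no requests. The calendar of $\mathcal H_r$ replaces each night $i$ above, including night 0, by a *segment* that is a copy of the calendar of $\mathcal H_{r-1}$. Its requests come in three groups, in the following order.

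1. For each $i$ in turn, an independent copy of $\mathcal H_{r-1}$ is run on segment $i$, with all prices multiplied by $p_i/P$.
2. For each $i$, there are $c$ sure requests for the whole of segment $i$, each at price $p_i$.
3. The extended instance is run, with each night replaced by its segment.

**Proposition 3.** *If $r\ge1$ and $c\ge2r$, then the optimal revenue of $\mathcal H_r$ with $c$ rooms satisfies*
$$Pc+r(\Delta-5488\eta)\;\le\;v_1(\mathbf c)\;\le\;Pc+r\Delta.$$

Each of the $r$ scales thus contributes its own copy of $\omega(\varphi)/24$. With $r=\lfloor c/2\rfloor$, the formula controls a constant share of the total revenue.

### 3.3. The Hardness Theorems

**Theorem 1.** *There are absolute constants $\varepsilon>0$ and $\kappa$ such that, for every fixed $c\ge2$, computing an $\varepsilon$-estimate for hotel networks with $c$ rooms is PSPACE-hard. This holds even when all nightly rates are within a factor $\kappa$ of one another.*

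**Theorem 2.** *Assume ETH. The constant $\varepsilon$ in Theorem 1 can be chosen so that the following also hold.*

*(a) For no $\sigma>0$ can an $\varepsilon$-estimate for all two-room hotel networks be computed in time $2^{I^{1-\sigma}}$ times a polynomial in the input size.*

*(b) For some constant $\kappa'>0$, no polynomial-time algorithm computes an $\varepsilon$-estimate for all hotel networks with $c\ge\kappa'\log L/\log\log L$.*

For two rooms, recursion (1) has $3^I$ states per period. Part (a) shows that accepting a small constant error cannot substantially improve on this exponent. Part (b) nearly matches Proposition 1(b).

## 4. Implications for ALPs and Policies

Theorem 1 limits what can be computed efficiently. Because the hardness is for PSPACE, it also limits what can be represented compactly. This type of inference goes back to Papadimitriou and Tsitsiklis (1987). We write PH for the polynomial hierarchy and measure the size of a function by the size of a Boolean circuit that computes it.

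**Corollary 1.** *Fix $c\ge2$ and a polynomial $q$, and let $\varepsilon$ be as in Theorem 1.*

*(a) Unless PSPACE $=$ BPP, no randomized polynomial-time policy earns $(1-\varepsilon/2)v_1(\mathbf c)$ on all $c$-room hotel networks.*

*(b) Unless PSPACE $=$ PH, there is a $c$-room hotel network, of input size $S$, on which every feasible solution of (LP) of size at most $q(S)$ has objective value above $(1+\varepsilon/2)v_1(\mathbf c)$.*

*(c) Unless PSPACE $=$ PH, there is a $c$-room hotel network, of input size $S$, on which every policy of size at most $q(S)$ earns less than $(1-\varepsilon/2)v_1(\mathbf c)$.*

A feasible ALP with polynomially many basis functions, each of polynomial size, has an optimal solution of polynomial size. Part (b) therefore applies to approximation (2), and to any other such basis, even one chosen for the instance with unlimited computation. Part (c) applies to resource-based bid prices, product-based bid prices, and any other decision rule of polynomial size, however long it takes to train.

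## 5. Conclusion

With time-varying demand and unrestricted lengths of stay, the interval structure of a hotel network does not remove the curse of dimensionality. A product-based approximation is exact for one room. For any fixed larger number of rooms, estimating the optimal revenue within an absolute constant is PSPACE-hard. Under ETH, the problem remains intractable until the number of rooms is nearly logarithmic in the longest stay, where the fluid approximation takes over.

These results rule out polynomial-time approximation schemes in the worst case. They do not predict large errors on typical data: our constant is very small, and our instances use long stays and sharply varying arrival probabilities. It remains open whether the problem is hard under stationary arrivals, what the best achievable approximation ratio is, and whether the $\log\log L$ factor in Theorem 2(b) can be removed.

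# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Proposition 1

(a) Let $G_t[a,b]$ be the value when exactly the nights in $[a,b]$ are free, with $G_t=0$ on empty intervals. Each available product lies in one maximal free interval. Backward induction in (1) therefore shows that $v_t(\mathbf x)$ is the sum of $G_t$ over the maximal free intervals of $\mathbf x$. This gives a recursion with $O(TI^2)$ states.

Define $w_t[a,b]=G_t[a,b]-G_t[a+1,b]-G_t[a,b-1]+G_t[a+1,b-1]$. The sum of $w_t$ over the subintervals of $[a,b]$ telescopes to $G_t[a,b]$. Hence $v_t(\mathbf x)$ is the sum of $w_t$ over all free intervals, which has the form (2).

(b) Maximize $\sum_{t,j}\lambda_{t,j}f_ju_{t,j}$ subject to $\sum_{t,j}\lambda_{t,j}u_{t,j}\mathbf a^j\le\mathbf c$ and $0\le u\le1$. The optimal value is at least $v_1(\mathbf c)$. Mark each request independently with probability $(1-\varepsilon/2)u_{t,j}$, and accept marked requests when possible. By Chernoff's bound, the earlier marked requests fill a given night with probability at most $e^{-\varepsilon^2c/8}\le\varepsilon/(2L)$. A marked request is thus accepted with probability at least $1-\varepsilon/2$, and $(1-\varepsilon/2)^2\ge1-\varepsilon$. $\square$

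### EC.1.2. Proof of Lemma 1

Call $C_1,\dots,C_m,Z_1,Z_2$ *major* and the other products in Table 1 *minor*. The gates $g_1,g_2,g_4,g_5$ allow at most one sale from each of the families $A,B,D,E$. Minor revenue is therefore at most $1+1+4+20+11+7=44$ on every sample path.

*Step 1: Major products.* Consider a point in Stage 1, before the period of $Z_2$, at which no major product has been sold. Let $\pi\le1/2$ be the probability that a $C$-request is still to come. Let $f$ be the price of the first product subsequently sold among the $C$-products and $Z_1$, with $f=0$ if there is none. Then $\mathbb Ef\le240+240\pi$, and $\mathbb Ef\le480\pi$ if $Z_1$ is blocked.

Every major product uses $g_3$, which has two rooms. A second sale among the $C$-products and $Z_1$ earns at most 480 and blocks $Z_2$, whose expected revenue is 960. Expected major revenue is thus at most $\mathbb Ef+960$. It is at most $\mathbb Ef+480$ if $Z_2$ is already blocked.

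If $\mathbf x$ is not open, a night in $Y_1$ or $Y_4$ is full, which blocks $Z_2$ or $Z_1$. Taking $\pi=1/2$ gives $F(\mathbf x)\le1200+44$.

Now let $\mathbf x$ be open. It is feasible to sell the first $C$-request, or $Z_1$ if there is none, and then $Z_2$ if it is requested. This earns $1200+240\pi$. It follows that an optimal policy behaves as follows.

1. Before the first $C$-request, it rejects every $E$-product. Accepting one blocks $Z_1$ and yields at most $960+480\pi+44<1200+240\pi$.
2. It accepts the first $C$-request. Accepting yields at least 1440, and rejecting yields at most $1320+44$.
3. If there is no $C$-request, it accepts $Z_1$, because $1200>960+44$.
4. After selling a $C$-product, it rejects further $C$-products and $Z_1$, because $480+44<960$. Here we use that no $E$-product meets $Z_2$.
5. It accepts $Z_2$ if requested.

Its expected major revenue is therefore 1320.

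Suppose there is no $C$-request, so that $Z_1$ is sold. If $Z_2$ is also sold, all gates are full. Otherwise, only $Z_4$ and the families $A$ and $B$ remain available, and selling $A_1$, $B_2$ and $Z_4$ attains the maximum of 9. This case contributes $\frac12\cdot\frac12\cdot9=2.25$.

Define $h_s(\mathbf x)$ as the optimal expected minor revenue under rules 1–5, given that $C_s$ is the first $C$-request. This gives the stated expression for $F(\mathbf x)$. Since $C_s$ uses a room on $g_3$, at most one of $Z_3$ and $Z_4$ is sold. Hence $h_s(\mathbf x)\le37$.

*Step 2: Minor products.* Write $\ell=\ell(s)$, and suppose $x_{\beta_\ell}=x_{\gamma'_s}=2$ and $x_{\delta_s+1}=1$. Let $a=\mathbb 1(x_{\delta_s}\ge2)$ and $a'=\mathbb 1(x_{\alpha_\ell}\ge2)$.

Without an $E$-product, minor revenue is at most $17<20$, so one is sold. The remaining candidates are $E_{s'}$ with $s'\le s$. All contain $E_s$ and have the same price, so it is optimal to sell $E_s$. After that sale:

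* every $D_{s'}$ with $s'>s$ is blocked at night $\delta_s+1$;
* every $D_{s'}$ with $s'<s$ needs the last room on night $\gamma'_s$;
* every $B_{\ell'}$ with $\ell'>\ell$ needs the last room on night $\beta_\ell$;
* $D_s$ is available if and only if $a=1$.

If $Z_2$ is requested, it fills $g_1,g_2,g_3$ and $\gamma'_s$, and it does not block $D_s$. Only $D_s$ can then be sold, so Stage 2 is worth $2a$.

Suppose $Z_2$ is not requested. Taking the last room on $\gamma'_s$ or $\beta_\ell$ blocks both $Z_3$ and $Z_4$, and limits the revenue from that period onward to 6. The other possible sales from the families $A,B,D$ leave $Z_4$ available, and $Z_4$ earns 7. An optimal policy therefore restricts these families to the $A$-products, the $B_{\ell'}$ with $\ell'\le\ell$, and $D_s$. If it sells none of them, it sells $Z_3$. Otherwise $Z_3$ is blocked at a gate, and it sells $Z_4$. Stage 2 thus earns 7 plus a *bonus*. The bonus is 4 if none of these products is sold, and is the sum of their prices otherwise.

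If $a=0$, the best bonus is 4. If $a=1$, there are two options.

* The policy sells an $A$- or $B$-product before the period of $D_s$. Its expected bonus is then at most $2+4/2=4$.
* The policy waits. If $D_s$ is not requested, the best bonus is 4. If it is requested, the only permitted $B$-product still to come is $B_\ell$, and every $A$-product still to come contains $\alpha_\ell$. One of these can always be sold. Two can be sold if and only if $a'=1$, in which case $A_\ell$ and $B_\ell$ both fit. The best bonus is $4+1+a'$.

Waiting is better, and the optimal expected bonus in all cases is $4+a(1+a')/2$. Consequently,
$$h_s(\mathbf x)=20+\tfrac12\cdot2a+\tfrac12\Big(11+\frac{a(1+a')}2\Big)=25.5+\frac{a(5+a')}4.\qquad\square$$

### EC.1.3. Proof of Proposition 2

Write $\psi^*=1371+(5+\omega(\varphi))/24$.

*Step 1: $\psi(\mathbf b)\ge\psi^*$.* Accept the token requested for each random variable. For each controlled variable, follow an optimal strategy for $\varphi$ and accept the token that covers the night of the false literal. In each clause block, accept three disjoint tokens that leave unused the night of a true occurrence, if there is one, and of an arbitrary occurrence otherwise.

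Every anchor is covered once, so the tokens earn 36. The resulting state is open, and (3) applies to every $s$. The three terms $h_s$ of a clause sum to $76.5+5/4$, plus $1/4$ if the clause is satisfied. Since $2m=6M$, Lemma 1 gives expected revenue
$$36+1322.25+12.75+\frac{5+\omega(\varphi)}{24}=\psi^*.$$

*Step 2: $\psi(\mathbf x)\le\psi^*+\mathbf p\cdot(\mathbf x-\mathbf b)$ for all $\mathbf x\ge\mathbf b$.* Each anchor lies in at most two requested tokens, so tokens never earn more than 72. Every other product uses a gate and has price at most 1920. If the gates have $k\ge1$ extra rooms in total, then
$$\psi(\mathbf x)\le72+1920(6+k)\le14000k\le\mathbf p\cdot(\mathbf x-\mathbf b).$$
We may therefore assume that $\mathbf x$ equals $\mathbf b$ on the gates. Lemma 1 then applies to the state after Stage 0.

Fix a policy, and read an assignment from its run. A random variable $\xi_u$ is false if and only if the token containing $\alpha_{2u-1}$ is *requested*. A controlled variable $\xi_u$ is false if and only if that token is *sold*. This is a nonanticipating strategy for $\varphi$. The fraction $\chi$ of clauses it satisfies thus has $\mathbb E\chi\le\omega(\varphi)$. It suffices to show, for every outcome of Stage 0 with remaining capacity $\mathbf x'$, that
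$$\text{token revenue}+F(\mathbf x')\le1371+\frac{5+\chi}{24}+\mathbf p\cdot(\mathbf x-\mathbf b). \tag{EC.1}$$

If $\mathbf x'$ is not open, the left side is at most $72+1244<1371$.

Suppose $\mathbf x'$ is open. Let $U$ be the total degree of the anchors covered by no sold token. Let $X$ be the total degree of the nights with $x_i>b_i$. Call a night of either kind *bad*. A night with $x_i=b_i$ is covered at most once, because $\mathbf x'$ is open. Hence
$$\text{token revenue}\le36+\frac{18}m(X-U). \tag{EC.2}$$

Call a clause *sound* if there is no bad night in its block, among its three nights in $Y_3$, or among the nights of $Y_1$ and $Y_2$ that belong to its variables. A night $i$ affects at most $d_i$ clauses, so at most $U+X$ clauses are unsound.

For a sound clause, (3) applies to all three occurrences. The tokens covering its first two anchors cover two different nights $\delta_s$, so exactly one occurrence has $x'_{\delta_s}=2$. Exactly one token was sold for each of its variables, so $x'_{\alpha_{\ell(s)}}=2$ if and only if literal $\ell(s)$ is true. Its three terms $h_s$ therefore sum to at most $76.5+5/4$, plus $1/4$ if it is satisfied. For an unsound clause, they sum to at most $111<76.5+36$. Thus
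$$F(\mathbf x')\le1335+\frac{5+\chi}{24}+\frac{36(U+X)}{2m}.$$

Adding (EC.2) cancels $U$ and leaves the term $36X/m\le\mathbf p\cdot(\mathbf x-\mathbf b)$. This proves (EC.1). Taking $\mathbf x=\mathbf b$ and using Step 1 gives $\psi(\mathbf b)=\psi^*$. $\square$

### EC.1.4. Proof of Lemma 2

(a) Accept each of the four additional requests that arrives. This is feasible because their incidence vectors sum to $\mathbf b$. If none arrives, follow an optimal policy for the three stages. The expected revenue is at least
$$4\eta H+(1-4\eta)\psi(\mathbf b)=\mathbf p\cdot\mathbf b+\Delta-4\eta\,\psi(\mathbf b),$$
and $\psi(\mathbf b)\le1372$.

(b) First consider a policy that never exceeds $\mathbf x$. If $\mathbf x\ge\mathbf b$, it earns at most $4\eta H+\psi(\mathbf x)$, which is at most $\mathbf p\cdot\mathbf x+\Delta$ by Proposition 2. If $\mathbf x\not\ge\mathbf b$, it cannot accept all four additional requests. They then earn at most $(4\eta-\eta^4)H=4\eta H-\mathbf p\cdot\mathbf b$ in expectation, and the other products earn at most $\mathbf p\cdot\mathbf x$ by (4). The total is again at most $\mathbf p\cdot\mathbf x+\Delta$.

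Now consider an arbitrary policy. The rents of the nights in the extended instance sum to at most $H$. By (4), on every sample path,
$$R\le4H+\tfrac12\,\mathbf p\cdot\mathbf x+\tfrac12\,eH. \tag{EC.3}$$
If $\mathbf p\cdot\mathbf x\ge8H$, this gives $R-Pe\le\mathbf p\cdot\mathbf x$, and the claim follows from $\Delta\ge0$.

If $\mathbf p\cdot\mathbf x<8H$, let $R'$ be the revenue of the policy stopped just before it first exceeds $\mathbf x$. When $e=0$, we have $R=R'$. When $e\ge1$, (EC.3) gives $R\le8H+eH/2\le Pe$. So $R-Pe\le R'$ on every path, and $\mathbb ER'\le\mathbf p\cdot\mathbf x+\Delta$ by the first paragraph. $\square$

### EC.1.5. Proof of Proposition 3

Define the *peak* of a run as the largest number of rooms sold on any night.

*Step 1: Upper bound.* We show by induction on $r$ that every policy for $\mathcal H_r$ with unlimited capacity satisfies
$$\mathbb E[\text{revenue}-P\cdot\text{peak}]\le r\Delta. \tag{EC.4}$$
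This is trivial for $r=0$.

For $r\ge1$, let $k_i$ be the peak on segment $i$ after the first two groups of requests. Conditional on the history before the copy on segment $i$ starts, the policy acts on that copy as a policy for $\mathcal H_{r-1}$. By induction, its expected revenue there is at most $(p_i/P)(r-1)\Delta$ plus $p_i$ times its expected peak. Each sale in the second group earns $p_i$ and raises that peak by one. Since $\sum_ip_i=P$, the first two groups earn at most
$$(r-1)\Delta+\mathbb E\sum_ip_ik_i.$$

Put $k=\max_ik_i$ and $x_i=k-k_i$, so that $\sum_ip_ik_i=Pk-\sum_ip_ix_i$. The vector $\mathbf x$ is determined before the third group starts. Products in that group cover whole segments. If they use $y_i$ rooms on segment $i$, the final peak is
$$\max_i(k_i+y_i)=k+e,\qquad\text{where } e=\max_i(y_i-x_i)^+.$$
Let $R$ be the revenue of the third group. The left side of (EC.4) is at most
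$$(r-1)\Delta+\mathbb E\Big[R-Pe-\sum_ip_ix_i\Big].$$
Segment 0 has $y_0=0$ and $p_0x_0\ge0$. Applying Lemma 2(b) conditionally on the first two groups therefore bounds the last expectation by $\Delta$. This proves (EC.4). A policy for $c$ rooms has peak at most $c$, so $v_1(\mathbf c)\le Pc+r\Delta$.

*Step 2: Lower bound.* Write $\Delta^-=\Delta-5488\eta$. We show by induction that, for $r\ge1$ and $2r\le k\le c$, some policy has peak at most $k$ and earns at least $Pk+r\Delta^-$.

In the first group, use at most $2(r-1)$ rooms on each segment to earn at least $2(r-1)P+(r-1)\Delta^-$ in total. This is trivial for $r=1$ and follows from the induction hypothesis otherwise. In the second group, accept $k-2(r-1)-b_i\ge0$ requests for segment $i$. These earn $P(k-2(r-1))-\mathbf p\cdot\mathbf b$. At least $b_i$ of the $k$ rooms remain throughout segment $i$, so the third group earns at least $\mathbf p\cdot\mathbf b+\Delta^-$ by Lemma 2(a). The three amounts sum to $Pk+r\Delta^-$. Taking $k=c$ completes the proof. $\square$

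### EC.1.6. Proof of Theorem 1

Take $r=\lfloor c/2\rfloor$. Then $c\le3r$, and Proposition 3 gives $v_1(\mathbf c)\le4Pr$. Given an $\varepsilon$-estimate $z$ for $\mathcal H_r$, compute
$$\hat\omega=24\Big(\frac{z-Pc}r-4\eta H+\mathbf p\cdot\mathbf b-1371\Big)-5.$$
Propositions 2 and 3 imply
$$|\hat\omega-\omega(\varphi)|\le24\,(5488\eta+4P\varepsilon). \tag{EC.5}$$
The number $P$ depends only on $\eta$. Choose first $\eta$ and then $\varepsilon$ so that the right side is below $\min\{\gamma_1,\gamma_2/2\}$. Neither choice depends on $\varphi$ or $c$.

We next make the nightly rates comparable. A night of $\mathcal H_r$ is indexed by a sequence $(i_1,\dots,i_r)$ of nested segments. Replace it by $\prod_{k=1}^r(mp_{i_k})$ consecutive nights that are used by the same products. This number is a positive integer, and the replacement does not change the optimal revenue. The calendar now has $I=(mP)^r$ nights.

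The length and the price of a product are scaled by the same factor $p_i/P$ at each level of nesting. Up to a common factor, its nightly rate therefore equals the ratio of its unscaled price to the total rent of its nights. This ratio is bounded above and below by constants:

* it is 1 for requests in the second group;
* it lies in $[1/4,1/2]$ for tokens;
* it lies in $[1/70288,1/2]$ for the products in Table 1;
* it lies in $[1,H]$ for the four additional stays.

This gives the constant $\kappa$.

The instance can be built in time polynomial in $c$ and $(mP)^r$. For fixed $c$, this is polynomial in the size of $\varphi$. The theorem follows from (EC.5) and Fact 1. $\square$

### EC.1.7. Proof of Theorem 2

Apply Fact 2 to a 3SAT instance with $N$ clauses, and then apply the construction of EC.1.6. By (EC.5), an $\varepsilon$-estimate decides satisfiability, whatever $c\ge2$ we choose.

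(a) With $c=2$, the instance has polynomial size and $I=mP=N(\log N)^{O(1)}$. The stated running time would be $2^{o(N)}$, contrary to ETH.

(b) Take $r=\lceil\sqrt N\rceil$ and $c=2r$. The instance has size $2^{O(\sqrt N\log N)}$. The requests for segment 0 show that $I/2\le L\le I$. Hence $\log L=O(\sqrt N\log N)$ and $\log\log L=\Omega(\log N)$, so $c\ge\kappa'\log L/\log\log L$ for an absolute constant $\kappa'>0$. A polynomial-time algorithm would decide satisfiability in time $2^{O(\sqrt N\log N)}$, contrary to ETH. $\square$

### EC.1.8. Proof of Corollary 1

It suffices to consider the instances of Theorem 1. Selling only the top-level requests of the second group fills the hotel and earns $Pc$. Hence $v_1(\mathbf c)\ge Pc$, and the revenue on every sample path is at most $\kappa Pc$. By Hoeffding's inequality, polynomially many simulations estimate the expected revenue of a policy within $(\varepsilon/16)Pc$, with exponentially small failure probability.

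(a) Simulating such a policy would give an $\varepsilon$-estimate in randomized polynomial time. Theorem 1 would then imply PSPACE $=$ BPP.

(b) Suppose every instance has a feasible solution of size at most $q(S)$ and objective value at most $(1+\varepsilon/2)v_1(\mathbf c)$. Consider the question of whether some circuit of this size satisfies the constraints for all $(t,\mathbf x)$ and has objective value at most a given number. This question is in $\Sigma_2^p$. Every feasible objective value is at least $v_1(\mathbf c)$, so binary search with a $\Sigma_2^p$ oracle gives an $\varepsilon$-estimate. Theorem 1 implies PSPACE $=$ PH.

(c) Suppose every instance has a policy of size at most $q(S)$ that earns at least $(1-\varepsilon/2)v_1(\mathbf c)$. For a given $\theta$, consider distinguishing the case in which some policy of this size earns at least $\theta$ from the case in which all earn at most $\theta-(\varepsilon/4)Pc$. Guessing a policy and simulating it places this promise problem in MA, so a $\Sigma_2^p$ oracle solves it. Searching over a grid of values of $\theta$ with spacing $(\varepsilon/8)Pc$ gives an $\varepsilon$-estimate. Again PSPACE $=$ PH. $\square$
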